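\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tS}{\tilde{\Sigma}_n}
\newcommand{\bS}{\bar{\Sigma}}
\newcommand{\hs}{\hat{\sigma}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Asymptotic Normality for the Debiased Lasso\\ under Weak Tail Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

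\begin{document}
\maketitle

\begin{abstract}
Voltarelli and Oliveira showed that, once the covariates are standardized, two versions of the debiased lasso are asymptotically normal under finite moment conditions. We give a short, self-contained proof of their theorem. The restricted eigenvalue property follows by removing a positive semidefinite matrix from the sample covariance. A rescaled comparison vector makes the errors caused by standardization cancel. The argument covers both methods, with heteroskedastic errors and the original misspecification and sparsity rates. It needs fewer moments and no $L^4$--$L^2$ norm equivalence. We also settle a point left implicit in the original statement: the theorem holds when the cone constants in its hypotheses are at least one, and it can fail for every smaller value.
\end{abstract}

\noindent\textbf{Keywords:} Debiased lasso $\cdot$ Heavy tails $\cdot$ Self-normalization $\cdot$ Restricted eigenvalues

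\section{Introduction}

Regression problems with far more covariates than observations are now routine, and the lasso \cite{Tib} is a standard tool for fitting them. Its penalty biases the estimate, so confidence intervals require a correction. The `debiased lasso' of Zhang \& Zhang \cite{ZZ}, van de Geer et al.\ \cite{GBRD} and Javanmard \& Montanari \cite{JM} provides one, as does the `double selection' of Belloni et al.\ \cite{BCH}. For random designs, the conditions in these works are usually verified for sub-gaussian or bounded covariates.

Voltarelli \& Oliveira \cite{VO} recently showed that finitely many moments suffice if the covariates are first standardized. Their idea is that standardization produces self-normalized sums, a tool used earlier for the lasso by Belloni et al.\ \cite{BCCH}. Their proof, the only one we know of, passes through nine lemmata. It also uses the inequalities of Nemirovski and Rosenthal, two concentration bounds from \cite{OT}, and a restricted eigenvalue theorem of Oliveira \cite{Oli}. That theorem in turn rests on a PAC-Bayesian argument and a transfer principle. Related eigenvalue bounds are due to van de Geer \& Muro \cite{GM} and Lecu\'e \& Mendelson \cite{LM}. These bounds allow much larger sparsity than inference does, at the cost of a moment or small-ball condition on linear combinations of the covariates.

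Here we prove the main theorem of \cite{VO} directly, using two observations. The first concerns the matrix $Z$ of those entries of the design that exceed a threshold. With heavy tails, the sample covariance need not be entrywise close to its population version. After $Z^TZ/n$ is subtracted, however, every remaining product has a bounded factor, and the entrywise error is small relative to the sample standard deviations. Since $Z^TZ$ is positive semidefinite, subtracting it is harmless for a lower bound.

The second observation concerns the debiasing vector, which \cite{VO} compares with its population analogue $\theta$. We compare it instead with the vector of coordinates $\hs_j\hs_k\theta_k/(\sigma_j\sigma_k)$, $k\in[p]$. The random scale factors then cancel exactly. This removes the four-term expansion, the moment bounds for standardized variables and the two later corrections for standardization in \cite{VO}. The outcome can be summarized in three points.
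\begin{itemize}
\item The proof consists of four short lemmata, a corollary and a concluding computation. Beyond elementary facts, it uses only Hoeffding's inequality for random signs and Lyapunov's Central Limit Theorem.
\item Several hypotheses of \cite{VO} become unnecessary, including the $L^4$--$L^2$ equivalence and the requirement that the tuning constants be large.
\item The admissible cone constants in the restricted eigenvalue hypotheses are determined exactly. This is a complement, independent of the simplification.
\end{itemize}

Section \ref{sec:notation} fixes notation and Section \ref{sec:debiased} recalls the estimators. Section \ref{sec:assumptions} compares our assumptions with those of \cite{VO}, and Section \ref{sec:results} states the theorem. Its entire proof is in Appendices \ref{app:lasso}--\ref{app:main}. Appendix \ref{app:cone} treats the cone constants.

\section{Definitions and notation}\label{sec:notation}

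\subsection{Basic notation}
Let $[p]=\{1,\dots,p\}$. The support of a vector $v$ is $S(v)$, its restriction to a set $S$ is $v_S$, and $e_j$ is the $j$-th basis vector. Products of vectors in $\R^n$ are taken entrywise, and scalars are identified with constant vectors. For $f\in\R^n$ put
\[
\En f=\frac1n\sum_{i=1}^n f_i\;,\qquad \|f\|_n=(\En f^2)^{1/2}\;.
\]
If $f$ has identically distributed entries, $\Ex f$ stands for $\Ex f_1$.

An \emph{absolute constant} is one that does not depend on $n$. `With high probability' means with probability tending to one. We write $A\lesssim B$ if there is an absolute constant $L$ such that, with high probability, $A\le LB$ holds \emph{simultaneously} for all indices and vectors appearing in the formula.

\subsection{Data standardization}
The observations $(X_i,Y_i)\in\R^p\times\R$, $i\in[n]$, are i.i.d., and $X$ is the matrix with rows $X_i^T$. Its $k$-th column $x_k$ has population mean $\mu_k$ and variance $\sigma_k^2>0$. The sample versions are $\hat\mu_k=\En x_k$ and $\hs_k=\|x_k-\hat\mu_k\|_n$. Define
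\[
\bar X_{ik}=\frac{X_{ik}-\mu_k}{\sigma_k}\;,\quad
\tX_{ik}=\frac{X_{ik}-\hat\mu_k}{\hs_k}\;,\quad
\bS=\Ex\bar X_1\bar X_1^T\;,\quad
\tS=\frac1n\tX^T\tX\;,
\]
with $0/0=0$. We write $\tilde x_k$ for the columns of $\tX$ and $D=\mathrm{diag}(\hs_1,\dots,\hs_p)$. Thus $\tX D$ is the matrix $X$ with its columns centered.

\section{Debiased lasso}\label{sec:debiased}

The model and estimators are those of \cite{VO}. Let
\begin{equation}\label{eq:model}
Y=X\beta^0+\gamma^0+\rho+\epsilon\;,\qquad \Ex\rho_1=0\;,\quad\Ex[\rho_1X_1]=0\;,
\end{equation}
where $\epsilon$ is the noise and $\rho$ is the error of the best linear approximation. The lasso on the standardized data is
\[
(\hat\gamma,\hat\beta)\in\argmin_{\gamma\in\R,\,\beta\in\R^p}\ \tfrac12\|Y-\tX\beta-\gamma\|_n^2+\lambda\|\beta\|_1\;.
\]
Fix $j\in[p]$. A debiasing vector $m\in\R^p$ is computed in one of two ways.

\medskip
\textit{Method 1:} minimize $m^T\tS m$ subject to $\|e_j-\tS m\|_\infty\le\mu$ and $\|\tX m\|_\infty\le\zeta$.

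\medskip
\textit{Method 2:} minimize $\frac12m^T\tS m-m_j+\lambda_M\|m\|_1$.

\medskip\noindent
If there is no minimizer, $m=e_j$. By strict convexity, $\tX m$ is the same for all minimizers, so it is a function of $X$. The debiased estimator is
\[
\hat\beta^u_j=\hat\beta_j+\tfrac1n m^T\tX^T(Y-\tX\hat\beta-\hat\gamma)\;.
\]
Put $\hat\delta=\hat\beta-D\beta^0$. Up to a constant vector, which $\tX^T$ annihilates, the lasso residual equals $\epsilon+\rho-\tX\hat\delta$. The KKT conditions therefore read
\begin{equation}\label{eq:kkt}
\tS\hat\delta+\lambda\hat g=\tX^T(\epsilon+\rho)/n\;,
\end{equation}
where $\hat g$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta$. We also obtain the usual decomposition \cite{ZZ,GBRD,JM}:
\begin{equation}\label{eq:basic}
\sqrt n(\hat\beta^u_j-\hs_j\beta^0_j)=\sqrt n\,\En[(\tX m)(\epsilon+\rho)]+\Delta_j\;,\qquad
\Delta_j=\sqrt n\,(e_j-\tS m)^T\hat\delta\;.
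\end{equation}

\section{Assumptions}\label{sec:assumptions}

The law of the data may change with $n$, and $p=p(n)\to\infty$. Each assumption lists its positive absolute constants in parentheses. We begin with the errors.

\begin{assumption}[$q',M,\sigma_\rho$]\label{a1}
The triples $(X_i,\epsilon_i,\rho_i)$ are i.i.d. Almost surely, $\Ex[\epsilon_1|X_1]=0$ and $\Ex[|\epsilon_1|^{q'}|X_1]\le M^{q'}$, where $q'>2$. For Method 1, $\rho=0$. For Method 2, $\Ex\rho_1^2\le\sigma_\rho^2s_\theta/n$, with $s_\theta$ as in Assumption \ref{a5}.
\end{assumption}

This is Assumption 1 of \cite{VO}; the conditional variance is automatically at most $M^2$. Next, following \cite{BRT}, we write $\mathrm{re}(\bS,S,w)\ge\kappa$ if
\[
\kappa^2\|v_S\|_2^2\le v^T\bS v\quad\text{for all $v$ in the cone}\quad\Delta_{w,S}=\{v:\|v_{S^c}\|_1\le w\|v_S\|_1\}\;.
\]

\begin{assumption}[$r,K,w,\kappa$]\label{a2}
For some $r>2$, $\max_k\Ex|\bar X_{1k}|^r\le K$. For some $w>1$, $\mathrm{re}(\bS,S(\beta^0),w)\ge\kappa$.
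\end{assumption}

The moment bound follows from Assumption 4(iv) of \cite{VO}, which asks for more than $3r$ moments. We do not need the $L^4$--$L^2$ equivalence or the other moment bounds in their Assumption 2. The constant $w$ is discussed in Remark \ref{rem:cone}.

\begin{assumption}[$q$]\label{a3}
For some $q\in(2,q')$, $s:=|S(\beta^0)|=o(n^{1/2-1/q-1/r}/\log p)$.
\end{assumption}

\begin{assumption}[$r',K',w',\kappa'$]\label{a4}
There is $\theta\in\R^p$ with $\bS\theta=e_j$ and $\Ex|\langle\bar X_1,\theta\rangle|^{r'}\le K'$, where $r'>r$. For Method 2, also $\mathrm{re}(\bS,S(\theta),w')\ge\kappa'$ for some $w'>1$.
\end{assumption}

This moment bound follows from equations (17) and (19) of \cite{VO}. Their conditions 4(i) and 4(ii), on the products $\bar X_{1k}\langle\bar X_1,\theta\rangle$, are not needed. As in \cite{VO}, $\bS$ may be singular.

\begin{assumption}\label{a5}
$\|\theta\|_1=o(n^{1/2-1/r}/\sqrt{\log p})$. For Method 2, also $s_\theta:=|S(\theta)|=o(n^{1/2-1/q-1/r}/\log p)$.
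\end{assumption}

The rates in Assumptions \ref{a3} and \ref{a5} are exactly those of \cite{VO}.

\section{Main result}\label{sec:results}

\begin{theorem}[cf.\ Theorem 1 of \cite{VO}]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a5} hold. Compute $\hat\beta_j^u$ by either method, with
\[
\lambda=\frac{c_0\sqrt{\log p}}{n^{1/2-1/q}}\;,\quad
\zeta=c'n^{1/r}\;,\quad
\mu=\frac{C\sqrt{\log p}}{n^{1/2-1/r}}\;,\quad
\lambda_M=\frac{c_2\sqrt{\log p}}{n^{1/2-1/r}}\;,
\]
where $c_0,c',C,c_2$ are any positive absolute constants. Put $V_n=\Ex[\langle\bar X_1,\theta\rangle^2\epsilon_1^2]$. Then
\begin{equation}\label{eq:expansion}
\sigma_j\sqrt n\,\big(\hat\beta^u_j/\hs_j-\beta^0_j\big)=\frac1{\sqrt n}\sum_{i=1}^n\langle\bar X_i,\theta\rangle\epsilon_i+o_p(1)\;,
\end{equation}
and the L\'evy distance between the law of this variable and $\mathcal N(0,V_n)$ tends to zero. In particular,
\begin{equation}\label{eq:limit}
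\sqrt n\,\big(\hat\beta^u_j/\hs_j-\beta^0_j\big)\xrightarrow{d}\mathcal N\big(0,\lim_n V_n/\sigma_j^2\big)
\end{equation}
whenever the limit exists and $\sigma_j$ stays away from zero.
\end{theorem}

\begin{remark}
In \cite{VO}, $V_n$ and $\sigma_j$ appear in the limit law itself, and so are treated as fixed. That conclusion is \eqref{eq:limit}. The first part of the theorem lets both vary freely with $n$.
\end{remark}

\begin{remark}\label{rem:cone}
The assumptions of \cite{VO} say only that $w$ and $w'$ are positive. Their proof, however, sets both equal to the number $\tilde\alpha>2\alpha$ of their Corollary 3, where $\alpha>1$ is the cone constant in their lasso bound. It thus requires $w,w'>2$, a range contained in Theorem \ref{thm:main}. The next proposition accounts for all remaining values.
\end{remark}

\begin{proposition}\label{prop:cone}
(i) Theorem \ref{thm:main} remains true if $w=1$ or $w'=1$ is allowed. (ii) For every $w<1$, \eqref{eq:limit} can fail for both methods. (iii) For every $w'<1$, it can fail for Method 2. The examples satisfy all the other hypotheses of \cite{VO} and work for any tuning constants.
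\end{proposition}

\appendix
\section{Appendix}

Replace $X$ by $\bar X$ and $\beta^0_k$ by $\sigma_k\beta_k^0$, and adjust the intercept. This leaves $Y$, $\tX$, the assumptions and both sides of \eqref{eq:expansion} unchanged. In the proof of Theorem \ref{thm:main} we therefore assume $\mu_k=0$ and $\sigma_k=1$ for all $k$. Set
\[
\ell=\sqrt{\log p/n}\;,\qquad T=n^{1/r}\;,\qquad\tau=T\ell\;,
\]
so that $\lambda=c_0n^{1/q}\ell$, $\zeta=c'T$, $\mu=C\tau$ and $\lambda_M=c_2\tau$. With the convention $s_\theta=0$ for Method 1, Assumptions \ref{a3} and \ref{a5} give
\begin{equation}\label{eq:rates}
\tau\|\theta\|_1\to0\;,\qquad\sqrt n\,\lambda\tau(s+s_\theta)\to0\;,\qquad\tau(1+s+s_\theta)\to0\;.
\end{equation}
The third limit follows from the first two, because $1=(\bS\theta)_j\le\|\theta\|_1$ and $\sqrt n\lambda\to\infty$.

\subsection{Lasso}\label{app:lasso}

We use the restricted eigenvalue property in the following form, a variant of the robust null space property \cite[Chapter 4]{FR}:
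\begin{equation}\label{eq:compat}
a\|\delta\|_1\le\|\delta_{S^c}\|_1-\|\delta_S\|_1+\frac{2\sqrt{|S|}}{\kappa}\|\tX\delta\|_n\qquad\text{for all }\delta\in\R^p\;.
\end{equation}
As it applies to every $\delta$, the standard lasso argument \cite{BRT} needs no case distinction.

\begin{lemma}\label{lem:lasso}
Assume \eqref{eq:compat} with $a,\kappa>0$. Let $v$ be supported in $S$, and let $g$ be a subgradient of $\|\cdot\|_1$ at $v+\delta$. Suppose that
\[
\tS\delta+\xi g=h+\tX^T\varrho/n\;,\qquad\|h\|_\infty\le a\xi/2\;,
\]
for some $\xi>0$, $h\in\R^p$ and $\varrho\in\R^n$. Then
\[
\|\tX\delta\|_n^2+a\xi\|\delta\|_1\le R^2\;,\qquad\text{where }R=2\xi\sqrt{|S|}/\kappa+\|\varrho\|_n\;.
\]
\end{lemma}
\begin{proof}
We have $g^T\delta\ge\|v+\delta\|_1-\|v\|_1\ge\|\delta_{S^c}\|_1-\|\delta_S\|_1$. Multiplying the equation by $\delta^T$ and using \eqref{eq:compat} gives
\[
\|\tX\delta\|_n^2+\tfrac12a\xi\|\delta\|_1\le R\|\tX\delta\|_n\le\tfrac12R^2+\tfrac12\|\tX\delta\|_n^2\;.\qedhere
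\]
\end{proof}

\subsection{Restricted eigenvalue property}\label{app:re}

Our only concentration bound is a standard consequence of symmetrization; see \cite{Pan,OT} for sharper forms.

\begin{lemma}\label{lem:sn}
Let $f$ range over at most $p^2$ random vectors in $\R^n$, each with i.i.d.\ square-integrable entries. Then
\[
|\En f-\Ex f|\lesssim\ell\,\big(\|f\|_n+(\Ex f^2)^{1/2}\big)\;.
\]
\end{lemma}
\begin{proof}
Fix $f$ and an independent copy $f'$. Put $b=(\Ex f^2)^{1/2}$ and $t=3\sqrt{\log p}\ge1$. The events
\[
\mathcal A=\big\{\sqrt n|\En f-\Ex f|>t(\|f\|_n+4b)\big\}\;,\qquad
\mathcal B=\big\{\sqrt n|\En f'-\Ex f|\le2b,\ \|f'\|_n\le2b\big\}
\]
are independent, and $\Pr[\mathcal B]\ge1/2$ by Markov's inequality for the squares. On $\mathcal A\cap\mathcal B$ we have $\sqrt n|\En(f-f')|>t\|f-f'\|_n$. The entries of $f-f'$ are independent and symmetric. Given their absolute values, Hoeffding's inequality bounds the probability of this last event by $2e^{-t^2/2}$. Hence $\Pr[\mathcal A]\le4p^{-9/2}$, and a union bound finishes the proof.
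\end{proof}

It is classical that an entrywise approximation of $\bS$ preserves restricted eigenvalues on small sets \cite{GB}. Entrywise truncation is also a familiar way to build robust covariance estimators \cite{FWZ}. The point of the next proof is to truncate in a way that can only decrease the quadratic form, so that the bound applies to the untruncated data.

\begin{lemma}\label{lem:design}
The following hold.
\begin{enumerate}
\item[(a)] $1-\hs_k\lesssim\tau$, $\ 1+\|x_k\|_n\lesssim\hs_k$ and $|\hat\mu_k|\lesssim\ell\hs_k$, for $k\in[p]$.
\item[(b)] $\max_{k\in S}|\hs_k-1|=o_p(1)$ for any deterministic $S$ with $\tau|S|\to0$.
\item[(c)] $v^T\bS v-\|\tX Dv\|_n^2\lesssim\tau\|Dv\|_1^2$, for $v\in\R^p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z_k=x_k\one_{\{|x_k|>T\}}$ and $f_{kl}=x_kx_l-z_kz_l$. An entry of $f_{kl}$ vanishes when both factors exceed $T$ in absolute value. Together with Assumption \ref{a2}, this gives
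\[
|f_{kl}|\le T(|x_k|+|x_l|)\;,\qquad \Ex z_k^2\le KT^{2-r}=KT^2/n\le K\tau^2\;.
\]
In particular $|\Ex f_{kl}-\bS_{kl}|\le K\tau^2$, by Cauchy--Schwarz. Lemma \ref{lem:sn}, applied to the $x_k$ and to the $f_{kl}$, yields
\[
|\hat\mu_k|\lesssim\ell(1+\|x_k\|_n)\;,\qquad
|\En f_{kl}-\bS_{kl}|\lesssim\tau(1+\|x_k\|_n)(1+\|x_l\|_n)\;.
\]
Since $\|x_k\|_n\le\hs_k+|\hat\mu_k|$ and $\ell\to0$, the first bound implies $1+\|x_k\|_n\lesssim1+\hs_k$. The sample covariance therefore splits as
\begin{equation}\label{eq:split}
\En[x_kx_l]-\hat\mu_k\hat\mu_l=\bS_{kl}+\En[z_kz_l]+E_{kl}\;,\qquad|E_{kl}|\lesssim\tau(1+\hs_k)(1+\hs_l)\;.
\end{equation}
Take $k=l$. As $\tau\to0$, with high probability and uniformly in $k$,
\[
\hs_k^2=(1+O(\tau))\,(1+\|z_k\|_n^2)\;.
\]
This proves the first claim of (a), and the other two follow from the bounds above. It also proves (b), since $\Ex\sum_{k\in S}\|z_k\|_n^2\le K\tau^2|S|\to0$.

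For (c), multiply \eqref{eq:split} by $v_kv_l$ and sum. By (a), $|E_{kl}|\lesssim\tau\hs_k\hs_l$, so
\[
\|\tX Dv\|_n^2=v^T\bS v+\Big\|\sum_kv_kz_k\Big\|_n^2+v^TEv\;,\qquad|v^TEv|\lesssim\tau\|Dv\|_1^2\;.
\]
Discard the middle term, which is nonnegative.
\end{proof}

\begin{corollary}\label{cor:re}
Let $S$ be deterministic with $\tau|S|\to0$. Suppose $\mathrm{re}(\bS,S,w)\ge\kappa$ for absolute constants $w>1$ and $\kappa>0$. Then \eqref{eq:compat} holds with high probability for $a=\frac{w-1}{2(w+1)}$.
\end{corollary}
\begin{proof}
Every $v\in\R^p$ satisfies
\begin{equation}\label{eq:pop}
w\|v_S\|_1\le\|v_{S^c}\|_1+\frac w\kappa\sqrt{|S|\,v^T\bS v}\;.
\end{equation}
Indeed, the first term on the right suffices outside $\Delta_{w,S}$, and the second suffices inside. Take $v=D^{-1}\delta$, and apply parts (b), (a) and (c) of Lemma \ref{lem:design} to the three terms, in that order. Since $\tau|S|\to0$, we get, uniformly in $\delta$,
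\[
w\|\delta_S\|_1-\|\delta_{S^c}\|_1\le\frac{w\sqrt{|S|}}{\kappa}\|\tX\delta\|_n+o_p(1)\|\delta\|_1\;.
\]
After multiplication by $2/(w+1)$, the left side becomes $2a\|\delta\|_1+\|\delta_S\|_1-\|\delta_{S^c}\|_1$. The $o_p(1)$ factor is below $a$ with high probability.
\end{proof}

\subsection{Asymptotic convergence of the debiased estimator}\label{app:main}

One lemma controls both the noise in the lasso and the feasibility of the comparison vector.

\begin{lemma}\label{lem:score}
Let the pairs $(X_i,\eta_i)$ be i.i.d., with $\Ex|\eta_1|^{b'}=O(1)$ for absolute constants $b'>b>2$. Then
\[
\|\eta\|_\infty=o_p(n^{1/b})\;,\qquad
\max_k\Big|\En[\tilde x_k\eta]-\frac{\Ex[x_k\eta]}{\hs_k}\Big|=o_p(n^{1/b}\ell)\;.
\]
\end{lemma}
\begin{proof}
Let $t=n^{2/(b+b')}$, so that $t=o(n^{1/b})$ and $nt^{-b'}\to0$. The truncation $\eta'=\eta\one_{\{|\eta|\le t\}}$ satisfies
\begin{equation}\label{eq:trunc}
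\Pr[\eta\ne\eta']=O(nt^{-b'})\to0\;,\qquad\Ex(\eta-\eta')^2=O(t^{2-b'})=o(t^2/n)\;.
\end{equation}
This proves the first claim. On the event $\eta=\eta'$,
\[
\hs_k\En[\tilde x_k\eta]-\Ex[x_k\eta]=(\En-\Ex)[x_k\eta']-\Ex[x_k(\eta-\eta')]-\hat\mu_k\En\eta'\;.
\]
By Lemma \ref{lem:sn}, the first term is $\lesssim t\ell(1+\|x_k\|_n)$ in absolute value. The second is $o(t/\sqrt n)$ by Cauchy--Schwarz, and the third is at most $t|\hat\mu_k|$. By Lemma \ref{lem:design}(a), all three are $\lesssim t\ell\hs_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $u=X\theta$. Then $\Ex u=0$, $\Ex[x_ku]=\one_{\{k=j\}}$ and $\Ex|u|^{r'}\le K'$. Also, $\hs_j\to1$ in probability by Lemma \ref{lem:design}(b). We bound the lasso error, show that $\tX m/\hs_j$ is close to $u$, and substitute in \eqref{eq:basic}.
\begin{enumerate}
\item \emph{The lasso error.} Lemma \ref{lem:score} with $\eta=\epsilon$ and $b=q$ gives $\|\tX^T\epsilon/n\|_\infty=o_p(\lambda)$. By \eqref{eq:kkt} and Corollary \ref{cor:re}, Lemma \ref{lem:lasso} applies with high probability to $v=D\beta^0$, $\xi=\lambda$ and $\varrho=\rho$. Since $\|\rho\|_n^2=O_p(s_\theta/n)$ and $1/n=O(\lambda^2)$,
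\begin{equation}\label{eq:l1}
\|\hat\delta\|_1=O_p\big(\lambda(s+s_\theta)\big)\;.
\end{equation}

\item \emph{The debiasing vector.} Define
\[
\theta^*=\hs_jD\theta\;,\qquad\text{so that}\qquad\tX\theta^*=\hs_j(u-\En u)\;,\quad(\tS\theta^*)_k=\hs_j\En[\tilde x_ku]\;.
\]
Lemma \ref{lem:score} with $\eta=u$ and $b=r$ shows that
\[
h:=e_j-\tS\theta^*\quad\text{satisfies}\quad\|h\|_\infty=o_p(\tau)\;,\qquad\text{and}\qquad\|\tX\theta^*\|_\infty=o_p(T)\;.
\]
Moreover $\Ex\|\theta^*\|_1\le\|\theta\|_1$, because $\Ex\hs_k^2\le1$ for every $k$.

For Method 1, $\theta^*$ is thus feasible with high probability. In that case $m^T\tS m\le\theta^{*T}\tS\theta^*$, and the comparison used in \cite{VO} gives, by \eqref{eq:rates},
\[
\|\tX(m-\theta^*)\|_n^2\le2\theta^{*T}\tS(\theta^*-m)\le4\mu\|\theta^*\|_1=o_p(1)\;.
\]

For Method 2, the objective equals $\frac12\|\tX(m-\theta^*)\|_n^2-h^Tm+\lambda_M\|m\|_1$ up to a constant. With high probability $\|h\|_\infty<\lambda_M$, so the objective is coercive and has a minimizer. The KKT conditions are $\tS(m-\theta^*)+\lambda_Mg=h$, with $g$ a subgradient of $\|\cdot\|_1$ at $m$. Corollary \ref{cor:re} for $S=S(\theta)$, and Lemma \ref{lem:lasso} with $v=\theta^*$ and $\varrho=0$, give $\|\tX(m-\theta^*)\|_n^2=O_p(\tau^2s_\theta)$.

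In both cases $\|e_j-\tS m\|_\infty\lesssim\tau$. Since $\En u=O_p(n^{-1/2})$, the vector
\[
\psi:=\tX m/\hs_j-u=\tX(m-\theta^*)/\hs_j-\En u
\]
satisfies $\|\psi\|_n=o_p(1)$ for both methods, and $\|\psi\|_n=O_p(\tau\sqrt{s_\theta})$ for Method 2.

\item \emph{The remainders.} Dividing \eqref{eq:basic} by $\hs_j$, we obtain
\[
\sqrt n\big(\hat\beta^u_j/\hs_j-\beta^0_j\big)-\sqrt n\,\En[u\epsilon]
=\Delta_j/\hs_j+\sqrt n\,\En[\psi\epsilon]+\sqrt n\,\En[\psi\rho]+\sqrt n\,\En[u\rho]\;.
\]
By H\"older's inequality and \eqref{eq:l1}, $\Delta_j=O_p(\sqrt n\,\tau\lambda(s+s_\theta))$. Given $X$, the second term is centered with variance at most $M^2\|\psi\|_n^2=o_p(1)$.

The last two terms occur only for Method 2. The third is at most $\sqrt n\|\psi\|_n\|\rho\|_n=O_p(\tau s_\theta)$ in absolute value. In the fourth, \eqref{eq:trunc} lets us replace $u$ by its truncation $u'$ at level $t\le T$. Since $\Ex[u\rho]=0$ by \eqref{eq:model},
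\[
\Ex\big(\sqrt n\,\En[u'\rho]\big)^2\le\Ex(u'\rho)^2+n\big(\Ex[(u-u')\rho]\big)^2
\le\big(t^2+n\Ex(u-u')^2\big)\Ex\rho^2=O(\tau^2s_\theta)\;.
\]
By \eqref{eq:rates}, all four terms are $o_p(1)$. This proves \eqref{eq:expansion}.

\item \emph{The gaussian limit.} The variables $u_i\epsilon_i$ are i.i.d.\ and centered. For $b=\min\{q',r'\}>2$ we have $\Ex|u\epsilon|^b\le M^b\Ex|u|^b=O(1)$, so $V_n$ is bounded. Along any subsequence on which $V_n\to V$, we get $\sqrt n\,\En[u\epsilon]\xrightarrow{d}\mathcal N(0,V)$. This is Lyapunov's theorem if $V>0$ and Chebyshev's inequality if $V=0$. The remaining assertions follow.\qedhere
\end{enumerate}
\end{proof}

\subsection{On the cone constants}\label{app:cone}

This subsection proves Proposition \ref{prop:cone} and is not used above. In the examples, one letter denotes both a random variable and the vector of its $n$ sample values, and $\hs(\cdot)$ is the sample standard deviation.

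\begin{proof}[Proof of Proposition \ref{prop:cone}(i)]
The restricted eigenvalue hypotheses enter only through \eqref{eq:pop}. Suppose $\mathrm{re}(\bS,S,1)\ge\kappa$, where $\kappa\le1$ and $d=|S|\ge1$, and put $c=\kappa^2/200$. We show that \eqref{eq:pop} holds with constants $1+c$ and $\kappa/2$.

Let $\|v_S\|_1=1$ and $\|v_{S^c}\|_1\le1+c$. It suffices to find $z$ supported in $S$ with
\[
\|v_S+z\|_1\ge1+c\;,\qquad z^T\bS z\le50c/d=\kappa^2/(4d)\;.
\]
Indeed, then $v+z\in\Delta_{1,S}$, and the triangle inequality gives $(v^T\bS v)^{1/2}\ge\kappa/(2\sqrt d)$.

If $cd<1$, take $z=cv_S$. Otherwise choose $\lceil cd\rceil\le2cd$ coordinates of $S$ with $|v_k|\le2/d$; at least half of them qualify. Put $z_k=\pm5/d$ on these and zero elsewhere. Each chosen $|v_k|$ grows by at least $1/d$. Averaging over the signs shows that some choice has $z^T\bS z\le\|z\|_2^2\le50c/d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cone}(ii)]
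Choose $b>0$ with $w(1+b)<1$, and let $G_1,\dots,G_4,\epsilon$ be independent standard gaussians. Take $p=n^2$, $q=r=5$ and $j=1$. The covariates are $G_1,G_2,G_3$ and $p-3$ repetitions of $F=G_2+bG_3+G_4/n$. The response is $Y=n^2(G_2+G_3)+\epsilon$.

For $S=\{2,3\}$ and $v\in\Delta_{w,S}$, the coefficients of $(G_2,G_3)$ in $\langle\bar X_1,v\rangle$ are $v_S+t(1,b)$, with $|t|\le w\|v_S\|_1$. Hence $\mathrm{re}(\bS,S,w)\ge(1-w(1+b))/\sqrt2$. The other hypotheses hold because the design is gaussian and $\theta=e_1$. The sample correlations of $G_1$ with the other covariates are $O_p(n^{-1/2})$. So, with high probability, $(1-\mu)e_1$ solves Method 1 and $(1-\lambda_M)e_1$ solves Method 2.

Let $R$ be the residual of the lasso fitted without $G_1$. We claim that $\|R\|_n\to\infty$ in probability. If the fitted coefficients of $G_2$ and $G_3$ are both positive, the KKT conditions give
\[
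-\En[G_4R]/n\ge\lambda\big(\hs(G_2)+b\hs(G_3)-\hs(F)\big)=\lambda\big(1+b-\sqrt{1+b^2}+o_p(1)\big)\;,
\]
so $\|R\|_n\gtrsim n\lambda$. Otherwise $R$ is the centered version of $\epsilon+a_2G_2+a_3G_3+a_4F$ with $\max\{a_2,a_3\}\ge n^2$. After expanding $F$, one of $G_2,G_3,G_4$ has a coefficient of size at least $n/2$, so $\|R\|_n\gtrsim n$.

Now consider the full lasso. If $\hat\beta_1\ne0$, the KKT conditions give $|\hat\beta^u_1|\ge(1-o(1))\lambda$. If $\hat\beta_1=0$, the residual is $R$ and $\hat\beta^u_1=(1+o_p(1))\En[G_1R]$. Given $R$, the variable $\sqrt n\,\En[G_1R]$ is $\mathcal N(0,\|R\|_n^2)$. Therefore $\sqrt n|\hat\beta^u_1|\to\infty$ in probability, although $\beta_1^0=0$ and $V_n=\sigma_1=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cone}(iii)]
The idea is to make $\tX m$ nearly vanish on the few rows where $\rho$ is large.

\emph{Construction.} Fix $c>1$ with $cw'<1$. Take $q=r=100$, $q'=r'=101$, $d=\lceil n^{0.4}\rceil$, $B=n^{0.45}$ and $N=n^{1000}$. Let the following be independent: standard gaussians $U,W,G_1,\dots,G_d,\epsilon$; uniform signs $\omega_1,\dots,\omega_N$; a Bernoulli$(1/d)$ variable $A$; and a uniform label $L\in[N]$. Put
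\[
H=\frac1d\sum_kG_k\;,\quad Z=U+\sqrt dH\;,\quad Q_\pm=cH\pm W\;,\quad F_l=BA\one_{\{L=l\}}+\frac{\omega_l}{n^2}\;.
\]
The covariates are $Z$ (the $j$-th one), the $G_k$, $Q_+$, $Q_-$, and all $Q_+\pm F_l$. Let $\beta^0=0$ and $Y=\rho+\epsilon$, with $\rho=(dA-1)U/\sqrt n$.

\emph{Hypotheses.} Take $\theta$ supported on $S=\{Z,G_1,\dots,G_d\}$, with $\langle\bar X_1,\theta\rangle=\sqrt2U$. The normal equations, the bound $\Ex\rho^2\le s_\theta/n$, the sparsity rates and the coordinatewise moment conditions are immediate. The $L^4$--$L^2$ equivalence holds because, for $a\in\R^N$, the term $BAa_L$ in $\sum_la_lF_l$ has $L^4$ norm at most $BN^{-1/4}\|a\|_2$. This is below the $L^2$ norm $n^{-2}\|a\|_2$ of the independent sum of signs.

For $v\in\Delta_{w',S}$, the coefficient of $U$ in $\langle\bar X_1,v\rangle$ is $v_Z/\sqrt2$. The coefficients of the $G_k$ are within Euclidean distance $|v_Z|/\sqrt2+cw'\sqrt{1+1/d}\,\|v_S\|_2$ of the corresponding coordinates of $v$. Hence $\mathrm{re}(\bS,S,w')\ge(1-cw'-o(1))/4$.

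\emph{A competitor.} Call $y'\in\R^n$ admissible if $\|\tX^Ty'/n-e_j\|_\infty\le\lambda_M$. As in step 2, a minimizer $m$ exists with high probability. By the KKT conditions, $y=\tX m$ is admissible, and every admissible $y'$ satisfies $\En[yy']\ge m_j-\lambda_M\|m\|_1=\|y\|_n^2$. Thus $\|y\|_n\le\|y'\|_n$.

Project $U,\sqrt dH,W$ onto the centered vectors that vanish where $A=1$. The empirical Gram matrix of the projections is $I+O_p(1/d)$. Let $y'$ be the vector in their span with
\[
\En[Zy']=(1-\lambda_M)\hs(Z)\;,\qquad\En[Q_\pm y']=\lambda_M\hs(Q_\pm)-1/n\;.
\]
Then $\En[Hy']=(1+o_p(1))\lambda_M/c$, $\En[Wy']=o_p(\lambda_M)$ and $\alpha:=\En[Uy']=\sqrt2+o_p(1)$. As $\lambda_M^2d=o(1/d)$, we get $\|y'\|_n=\alpha+O_p(1/d)$.

With high probability $y'$ is admissible. For the $G_k$, this holds because $c>1$ and the gaussians $G_k-H$ are independent of $y'$, so that $\max_k|\En[(G_k-H)y']|=O_p(\ell)=o_p(\lambda_M)$. For the $Q_+\pm F_l$, note that with high probability the $n$ labels are distinct and $\|Q_+\|_\infty\le\log n$. Consequently
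\begin{equation}\label{eq:spike}
-n^{-2}\le\hs(Q_+\pm F_l)-\hs(Q_+)\lesssim B^2/n\;.
\end{equation}
Since $|\En[F_ly']|\lesssim n^{-2}$, the margin $1/n$ in the definition of $y'$ suffices.

\emph{The bias.} Let $\eta=\lambda_M\hs(Q_+)-\En[Q_+y]\ge0$. From $U=Z-\frac{\sqrt d}{2c}(Q_++Q_-)$ and the admissibility of $y$,
\[
\alpha+\frac{\sqrt d}{2c}\Big(\eta-\frac2n\Big)\le\En[Uy]\le\|U\|_n\|y\|_n\le\alpha+O_p(1/d)\;.
\]
Hence $\eta=O_p(d^{-3/2})$, and both $\En[Uy]$ and $\|y\|_n$ tend to $\sqrt2$ in probability. The constraints for $Q_+\pm F_{L_i}$ and \eqref{eq:spike} now give
\[
\max_{i:A_i=1}|y_i|\le n\eta/B+O_p(\lambda_MB)=o_p(1)\;.
\]
It follows that $\sqrt n\,\En[y\rho]=d\,\En[AUy]-\En[Uy]\to-\sqrt2$ in probability. Step 1 does not involve $w'$, so $\Delta_j=o_p(1)$ still holds. Given $X$, $\sqrt n\,\En[y\epsilon]$ is $\mathcal N(0,\|y\|_n^2)$. Since $\hs_j\to\sqrt2$, equation \eqref{eq:basic} gives $\sqrt n\,\hat\beta^u_j/\hs_j\xrightarrow{d}\mathcal N(-1,1)$, whereas \eqref{eq:limit} asserts $\mathcal N(0,1)$.
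\end{proof}

\end{document}
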